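# Exact Bandwidth Conditions for Uniform Strong Consistency in Spatial Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the kernel regression estimator for a stationary mixing random field indexed by $(\mathbb N^*)^N$. For polynomial and for exponential mixing rates, we give a necessary and sufficient condition on the bandwidth for almost sure uniform consistency on a compact set. For arbitrary mixing rates, we give a sufficient condition which contains the consistency theorem of Biau and Cadre. The strong consistency of their spatial predictor follows, with no boundedness assumption on the field.

*Index Terms* — Kernel regression estimation, Random fields, Mixing, Uniform consistency, Spatial prediction.

*AMS Classification*: 62G08, 62G20, 60G60.

## 1 Introduction

A natural way to predict a random field at an unobserved site is to regress the field on its values at neighboring sites. The estimated regression function is then evaluated at a random point, so its uniform convergence is the basic question. With $n$ independent observations, a covariate in $\mathbb R^d$ and a bounded response, the classical requirement on the bandwidth $h$ is $nh^d/\log n\to\infty$. We determine what replaces it under spatial mixing.

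Sufficient conditions are numerous. For time series we refer to Liebscher [16], Bosq [3] and Hansen [14]. For random fields, the blocking method of Tran [18] has led to the uniform results of Carbon, Tran and Wu [6], Biau and Cadre [2], Carbon, Francq and Tran [5] and Dabo-Niang, Ternynck and Yao [7]; see also Yuan and Spindler [19]. Several of these papers provide rates of convergence, which we do not study. For pointwise asymptotic normality of density estimators, El Machkouri [12] has reached the minimal bandwidth conditions. For uniform consistency, we know of no earlier result giving the exact range of bandwidths at a given polynomial or geometric mixing rate, even for time series. (The bound stated in [13, Theorem 2.1] asks only that $nh^d\to\infty$, but this does not exclude empty kernel windows, even for independent data.)

Our starting point is Theorem 2.1 of [2]. For $\mathbf n\in(\mathbb N^*)^N$, put $\mathcal I_{\mathbf n}=\prod_v\{1,\dots,n_v\}$ and $\hat{\mathbf n}=n_1\cdots n_N$. Limits in $\mathbf n$ are taken as $\min_v n_v\to\infty$. For a field with mixing rate $\chi$ and a response with $\mathbf E\exp(a|Y|^b)<\infty$, that theorem gives uniform strong consistency when
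$$
p=\Big\lfloor\Big(\frac{\hat{\mathbf n}h^d}{(\log\hat{\mathbf n})^{1+2/b}}\Big)^{1/N}\Big\rfloor\to\infty,\qquad
\sum_{\mathbf n}h^{-d(d+2)}(\log\hat{\mathbf n})^{(2d+1)/b}p^N\chi(p)<\infty. \tag{1.1}
$$
Put $q=(\hat{\mathbf n}h^d/(\log\hat{\mathbf n})^{1/b})^{1/N}$. For polynomial or exponential $\chi$, and $h$ a nonincreasing function of $\hat{\mathbf n}$, we prove that the exact condition is
$$
p\to\infty\quad\text{and}\quad\sum_{\mathbf n}q^{-N}\chi(\varepsilon q)<\infty\ \text{ for every }\varepsilon>0 .
$$
For example, take $N=2$, $d=4$, $h=\hat{\mathbf n}^{-1/(d+4)}$ and $\chi(t)=(1+t)^{-\theta}$. Then (1.1) requires $\theta>18$, while the exact condition is $\theta>2$.

The main gain comes from treating the dependence in all kernel windows at once, by a Hilbert space covariance inequality of the type of Dehling and Philipp [9]. The mixing coefficient is then not multiplied by the number of windows. Coupling is replaced by martingales and conditional moments of order two, an idea used by Dedecker, Gouëzel and Merlevède [8] for real-valued sequences.

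Section 2 states the regression results, and Section 3 applies them to prediction. The proofs of the theorems occupy Section 4.

## 2 Regression estimation for random fields

### 2.1 Notation and hypotheses

Let $(X_{\mathbf i},Y_{\mathbf i})_{\mathbf i\in(\mathbb N^*)^N}$ be a strictly stationary field with values in $\mathbb R^d\times\mathbb R$, and let $(X,Y)$ have its marginal law. Write $f$ for the density of $X$, and $r(x)=\mathbf E[Y|X=x]$. Given a Lipschitz probability density $K$ with compact support, set
$$
r_{\mathbf n,h}(x)=\sum_{\mathbf i\in\mathcal I_{\mathbf n}}Y_{\mathbf i}K\Big(\frac{x-X_{\mathbf i}}h\Big)\Big/\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K\Big(\frac{x-X_{\mathbf i}}h\Big),
$$
with the sample mean of the $Y_{\mathbf i}$ as value when the denominator vanishes.

For a set $E$ of sites, $|E|$ is its cardinality and $\mathcal B(E)$ is the $\sigma$-field generated by the observations in $E$. As usual, $\alpha(\mathcal U,\mathcal G)=\sup|\mathbf P(A\cap A')-\mathbf P(A)\mathbf P(A')|$ over $A\in\mathcal U$, $A'\in\mathcal G$. We fix a compact set $\mathcal S\subset\mathbb R^d$, an exponent $b\in(0,\infty]$ and a nonincreasing function $\chi\ge0$ on $[0,\infty)$ with $\chi(0)>0$. Our hypotheses are the following.

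**(A1)** The functions $f$ and $r$ are continuous on a compact neighborhood $\tilde{\mathcal S}$ of $\mathcal S$, and $\inf_{\mathcal S}f>0$.

**(A2)** For some $D\ge0$, the pairs $(X_{\mathbf i},X_{\mathbf j})$ with $\|\mathbf i-\mathbf j\|>D$ have densities which are uniformly bounded on $\tilde{\mathcal S}^2$.

**(A3)** $\mathbf E\exp(a|Y|^b)<\infty$ for some $a>0$. For $b=\infty$, this means that $Y$ is bounded.

**(A4)** There is $c$ such that $\alpha(\mathcal B(E),\mathcal B(E'))\le c\,\chi(\operatorname{dist}(E,E'))$ for all finite $E,E'$ with $|E|\le2$.

These hypotheses follow from those of [2], where the mixing condition is
$$
\alpha(\mathcal B(E),\mathcal B(E'))\le c\min(|E|,|E'|)\,\chi(\operatorname{dist}(E,E'))\quad\text{for all finite }E,E'. \tag{2.1}
$$
We need neither their hypothesis (H2) on close pairs of sites, nor any density involving $Y$.

Throughout, $\log t$ stands for $\max(1,\ln t)$, and
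$$
\gamma_n=(\log n)^{1/b},\qquad q(n,h)=(nh^d/\gamma_n)^{1/N}.
$$
For a bandwidth $h(\mathbf n)\to0$, we write $q_{\mathbf n}=q(\hat{\mathbf n},h(\mathbf n))$.

### 2.2 Uniform strong consistency

Our conclusion is also uniform in the bandwidth, in the sense of Einmahl and Mason [11]. It reads: for every deterministic $\bar h(\mathbf n)\to0$ with $\bar h(\mathbf n)\ge h(\mathbf n)$,
$$
\sup_{h(\mathbf n)\le h'\le\bar h(\mathbf n)}\ \sup_{x\in\mathcal S}|r_{\mathbf n,h'}(x)-r(x)|\to0\quad\text{almost surely}. \tag{U}
$$

**Theorem 2.1** *Assume* (A1)–(A4). *Let $h=h(\mathbf n)\to0$ satisfy*
$$
\hat{\mathbf n}h^d/(\log\hat{\mathbf n})^{1+2/b}\to\infty, \tag{2.2}
$$
*and suppose that, for some $\eta>0$,*
$$
\hat{\mathbf n}^{\eta}h^{-d}\chi(\varepsilon q_{\mathbf n})\to0\quad\text{for every }\varepsilon>0. \tag{2.3}
$$
*Then* (U) *holds.*

This contains Theorem 2.1 of [2]. Indeed, $p\to\infty$ is (2.2), we have $p=o(q_{\mathbf n})$, and the general term of the series (1.1) is eventually at least $\hat{\mathbf n}^{1/2}h^{-d}\chi(p)$.

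### 2.3 The exact range of bandwidths

We say that $\chi$ is of *exponential type* if $\chi(t)=\exp(-\xi t^\rho)$ with $\xi,\rho>0$. We say that it is of *polynomial type* if it is positive and, for some $c,\theta,\theta'>0$,
$$
c^{-1}u^{-\theta'}\le\chi(ut)/\chi(t)\le c\,u^{-\theta}\qquad(u,t\ge1). \tag{2.4}
$$
The upper bound in (2.4) also holds for the exponential type. Here is our main result.

**Theorem 2.2** *Let $\chi$ be of polynomial or exponential type, let $\mathcal S$ have nonempty interior, and let $h(\mathbf n)=h_{\hat{\mathbf n}}$, where $(h_n)$ is nonincreasing with limit $0$. The following are equivalent.*

*(i) For every field satisfying* (A1)–(A4), *$\sup_{\mathcal S}|r_{\mathbf n,h(\mathbf n)}-r|\to0$ almost surely.*

*(ii) For every such field,* (U) *holds.*

*(iii) Condition* (2.2) *holds and*
$$
\sum_{\mathbf n\in(\mathbb N^*)^N}q_{\mathbf n}^{-N}\chi(\varepsilon q_{\mathbf n})<\infty\quad\text{for every }\varepsilon>0. \tag{2.5}
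$$

Our counterexamples satisfy (2.1), and the densities of $(X,Y)$ and of all pairs $((X_{\mathbf i},Y_{\mathbf i}),(X_{\mathbf j},Y_{\mathbf j}))$, $\mathbf i\ne\mathbf j$, are uniformly bounded. Hence (iii) is also necessary and sufficient under the original hypotheses of [2].

Condition (2.5) excludes clusters of about $q_{\mathbf n}^N$ neighboring sites whose covariates share one window and whose responses have size $\gamma_{\hat{\mathbf n}}$. For $N=1$, $b=\infty$ and constant $h$, it would reduce to the series $\sum\chi(n)/n$, which appears in Berbee's work [1] on the strong law of large numbers. In the setting of Theorem 2.2, we obtain two explicit criteria.

**Corollary 2.1** *If $\chi(t)=\exp(-\xi t^\rho)$, then (i) holds if and only if*
$$
nh_n^d\big/(\log n)^{\max(N/\rho+1/b,\ 1+2/b)}\to\infty .
$$

For $\rho=1$, the exponent in [2, Corollary 2.1] is $N+1+2/b$. For bounded $Y$, a direct application of the more recent Bernstein inequality [19, Corollary 1] also gives $N+1$, whereas the exact exponent is $N$.

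**Corollary 2.2** *If $\chi(t)=(1+t)^{-\theta}$ with $\theta>0$, then (i) holds if and only if*
$$
\sum_{n\ge1}(\log n)^{N-1}\Big(\frac{(\log n)^{1/b}}{nh_n^d}\Big)^{1+\theta/N}<\infty .
$$
*For $h_n=n^{-\beta}$ with $0<\beta d<1$, this means $\theta>N\beta d/(1-\beta d)$.*

For the same bandwidth, (1.1) requires $\theta>N(2+\beta d(d+1))/(1-\beta d)$.

## 3 Spatial prediction

Let $(Z_{\mathbf i})$ be a strictly stationary real field, observed on $\mathcal I_{\mathbf n}$ outside a fixed finite set containing the site $\mathbf j_0$. Given $\mathcal V\subset\mathbb Z^N\setminus\{\mathbf 0\}$ with $d$ elements, put $\tilde Z_{\mathbf i}=(Z_{\mathbf i+\mathbf v})_{\mathbf v\in\mathcal V}$. Let $\hat r$ be the kernel estimator built from the fully observed pairs $(X_{\mathbf i},Y_{\mathbf i})=(\tilde Z_{\mathbf i},Z_{\mathbf i})$. The predictor of [2] is $\hat r(\tilde Z_{\mathbf j_0})$.

**Corollary 3.1** *Assume* (A1)–(A4) *for every compact subset $\mathcal S$ of an open set $O$ with $\mathbf P(X\in O)=1$. Let $\chi$ and the bandwidth satisfy the conditions of Theorem 2.1, or those of Theorem 2.2 together with (iii). Then $\hat r(\tilde Z_{\mathbf j_0})\to r(\tilde Z_{\mathbf j_0})$ almost surely.*

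In [2], almost sure convergence is stated for bounded fields and product kernels.

**Proof of Corollary 3.1** The sites used by $\hat r$ form a fixed translate of $\mathcal I_{\mathbf n'}$, with $\mathbf n-\mathbf n'$ constant, minus a fixed finite set. That set contributes an almost surely bounded amount to the numerator and the denominator, which is negligible against $\hat{\mathbf n}h^d$ (see Proposition 4.3).

Since $\hat{\mathbf n}'/\hat{\mathbf n}\to1$, conditions (2.2) and (2.3) are unchanged when $\hat{\mathbf n}'$ replaces $\hat{\mathbf n}$. In the case of Theorem 2.2, eventually $h_{\hat{\mathbf n}}\ge h_{2\hat{\mathbf n}'}$, and the sequence $(h_{2n})$ satisfies (iii) by (4.4) below. In both cases, almost surely, $\hat r\to r$ uniformly on each of countably many closed balls whose union is $O$. ∎

## 4 Proofs

### 4.1 Block decomposition and notation

Our conditions are unchanged when the bandwidth is multiplied by a constant. We may therefore assume that $K$ is supported in $[-1/2,1/2]^d$.

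A *dyadic pair* $(R,h)$ consists of a rectangle $R=\mathcal I_{(2^{j_1},\dots,2^{j_N})}$ and a power $h$ of $1/2$. We always write
$$
n=|R|,\qquad k=nh^d .
$$
The pair *covers* $(\mathbf n,h')$ if $2^{j_v-1}<n_v\le2^{j_v}$ for all $v$ and $h/2<h'\le h$. It is *active* if it covers some $(\mathbf n,h')$ with $h(\mathbf n)\le h'\le\bar h(\mathbf n)$. We only consider pairs with $h$ small and $k\ge1$. Under (2.2), this includes all active pairs whose sides are large enough, and there are $O(\log n)$ values of $h$ for each $R$.

Constants $c$ may change from line to line. In the proofs of sufficiency they do not depend on $R$, $h$, the levels $s$ and $\varepsilon$, or the arrays defined below. The meaning of "large enough" may depend on $\varepsilon$.

For each $e\in\{0,1\}^d$, the cubes $he+2h(z+[0,1)^d)$, $z\in\mathbb Z^d$, which meet $\mathcal S$ form a *grid*. Its elements $B$ are called *cells*. They lie in $\tilde{\mathcal S}$, and there are at most $cn$ of them. For $x\in\mathcal S$, the window $x+[-h/2,h/2]^d$ lies in a cell of one of the $2^d$ grids.

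An *array* consists of a grid, a set $I\subset R$ of sites at mutual distances greater than $D$, and measurable functions $\phi_{\mathbf i,B}$ of $(X_{\mathbf i},Y_{\mathbf i})$ such that $|\phi_{\mathbf i,B}|\le\mathbf 1(X_{\mathbf i}\in B)$. We set $\phi_{\mathbf i,B}=0$ for $\mathbf i\notin I$. For $Q\subset R$, define vectors indexed by the cells by
$$
W_B(Q)=\sum_{\mathbf i\in Q}\phi_{\mathbf i,B},\qquad \nu_B(Q)=\sum_{\mathbf i\in Q}\mathbf 1(X_{\mathbf i}\in B),\qquad V_B(Q)=\nu_B(Q)(\nu_B(Q)-1).
$$
The quantity to be controlled is $\|S\|_\infty=\max_B|S_B|$, where $S=W(R)-\mathbf EW(R)$. By (A1) and (A2),
$$
\mathbf E\nu_B(Q)\le c|Q|h^d,\qquad\text{and}\qquad\mathbf EV_B(Q)\le c|Q|^2h^{2d}\ \text{ if }Q\subset I. \tag{4.1}
$$

Given an integer $m\ge1$, tile the lattice by cubes of side $m$, and give them $2^N$ colors according to the parities of their coordinates. The *$m$-blocks* of a set are its nonempty intersections with these cubes. Two blocks of the same color are at distance greater than $m$.

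Finally, for a random vector $T$ and a $\sigma$-field $\mathcal G$, we write $\Delta(T,\mathcal G)=\|\mathbf E[T|\mathcal G]-\mathbf ET\|_2$, where $\|\cdot\|_2$ is the Euclidean norm.

### 4.2 General results

Hypotheses (A1)–(A4) are in force in this paragraph.

**Proposition 4.1** *If $\mathcal G$ is generated by finitely many observations at distance at least $t$ from $Q$, then*
$$
\mathbf E\Delta(W(Q),\mathcal G)+\mathbf E\Delta(\nu(Q),\mathcal G)\le c|Q|\chi(t),\qquad\mathbf E\Delta(V(Q),\mathcal G)\le c|Q|^2\chi(t).
$$

**Proof of Proposition 4.1** The cells are disjoint. Hence $W(Q)$ and $\nu(Q)$ are sums of $|Q|$ vectors $T$, and $V(Q)$ is a sum of fewer than $|Q|^2$ vectors $T$, each depending on at most two sites of $Q$ and satisfying $\sum_B|T_B|\le1$.

For fixed signs $\sigma_B$, the variable $U=\sum_B\sigma_BT_B$ is bounded by $1$. The covariance inequality for bounded variables and (A4) give
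$$
\mathbf E\big|\mathbf E[U|\mathcal G]-\mathbf EU\big|=\operatorname{Cov}\big(U,\operatorname{sign}(\mathbf E[U|\mathcal G]-\mathbf EU)\big)\le c\chi(t).
$$
Average over the signs and use Khintchine's inequality $\|y\|_2\le\sqrt3\,\mathbf E_\sigma|\sum_B\sigma_By_B|$. This gives $\mathbf E\Delta(T,\mathcal G)\le c\chi(t)$. ∎

**Proposition 4.2** *Let $0<\lambda\le1$, $s>0$, $m\in\mathbb N^*$ and $\omega=\lambda m^Ne^{\lambda m^N}$. For every array,*
$$
\mathbf P\big(\|S\|_\infty>c(s+\lambda k+\omega kh^d)\big)\le cne^{-\lambda s}+c(1+\omega)\,n\chi(m)/s .
$$

**Proof of Proposition 4.2** It suffices to treat the upper tail, and the $m$-blocks $Q_1,Q_2,\dots$ of $I$ of one color. Let $\mathcal F_l=\mathcal B(Q_1\cup\dots\cup Q_l)$. Write $W_l,\nu_l,V_l$ for the vectors attached to $Q_l$, and put
$$
T_l=W_l+2\lambda\nu_l+\lambda e^{\lambda m^N}V_l .
$$
We have $|W_{l,B}|\le\nu_{l,B}\le m^N$ and $e^y\le1+y+y^2e^{|y|}/2$. Distinguishing the cases $\nu_{l,B}\le1$ and $\nu_{l,B}\ge2$, we get $e^{\lambda W_{l,B}}\le1+\lambda T_{l,B}$. Thus the products of the variables $\exp(\lambda W_{l,B}-\lambda\mathbf E[T_{l,B}|\mathcal F_{l-1}])$ form a supermartingale. Outside an event of probability $cne^{-\lambda s}$, every cell therefore satisfies
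$$
\sum_lW_{l,B}\le s+\sum_l\mathbf E[T_{l,B}|\mathcal F_{l-1}]\le s+\sum_l\mathbf ET_{l,B}+\sum_l\Delta(T_l,\mathcal F_{l-1}).
$$
By (4.1), $\sum_l\mathbf ET_{l,B}\le\sum_l\mathbf EW_{l,B}+c\lambda k+c\omega kh^d$. By Proposition 4.1, the last sum in the display has mean at most $c(1+\omega)n\chi(m)$. Apply Markov's inequality to it at level $s$. ∎

**Proposition 4.3** *Assume* (2.2). *To each dyadic pair and each $\varepsilon\in(0,1)$ one can attach a family of at most $c(\gamma_n/\varepsilon)^{N+d+1}$ arrays with the following property. Let $M$ be the largest value of $\|S\|_\infty$ in the family, and let $s=\varepsilon k/\gamma_n$. Suppose that, for some $c_1$ and every $\varepsilon$,*
$$
\sum\mathbf P(M>c_1s)<\infty, \tag{4.2}
$$
*the sum being over the active pairs whose sides are large enough. Then, almost surely, the numerator and denominator of $r_{\mathbf n,h'}$, divided by $\hat{\mathbf n}h'^d$, tend to $rf$ and $f$ uniformly in the range of* (U). *In particular,* (U) *holds.*

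**Proof of Proposition 4.3** By (A3), there is $A\ge1$ with $\mathbf P(|Y|>A\gamma_n)\le cn^{-3}$. Put $Y^*_{\mathbf i}=Y_{\mathbf i}\mathbf 1(|Y_{\mathbf i}|\le A\gamma_n)$. By the Borel–Cantelli lemma, $Y^*_{\mathbf i}=Y_{\mathbf i}$ on $R$ for all but finitely many $R$. Moreover, $n\mathbf E|Y_{\mathbf i}-Y_{\mathbf i}^*|\le cn^{-1/2}$.

Let $J$ be the power of $2$ in $[\gamma_n/\varepsilon,2\gamma_n/\varepsilon)$. In each direction $v$ with $2^{j_v}>J$, cut $R$ into $J$ equal *slices*. Take $(\mathbf n,h')$ covered by $(R,h)$, a point $x\in\mathcal S$, and a cell $B$ containing its window. Round each $n_v$ down to a multiple of $\max(1,2^{j_v}/J)$, round $h'$ up to a multiple of $h/J$, and round the coordinates of $x$ down to multiples of $h/J$. Call the results $\mathbf n^\circ,h^\circ,x^\circ$, and set
$$
G=\sum_{\mathbf i\in\mathcal I_{\mathbf n}}Y^*_{\mathbf i}K\Big(\frac{x-X_{\mathbf i}}{h'}\Big),\qquad
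G^\circ=\sum_{\mathbf i\in\mathcal I_{\mathbf n^\circ}}Y^*_{\mathbf i}K\Big(\frac{x^\circ-X_{\mathbf i}}{h^\circ}\Big)\mathbf 1(X_{\mathbf i}\in B).
$$
The set $\mathcal I_{\mathbf n}\setminus\mathcal I_{\mathbf n^\circ}$ lies in at most $N$ slices $\Gamma$. Since $K$ is Lipschitz,
$$
|G-G^\circ|\le c\gamma_n\Big(J^{-1}\nu_B(R)+\sum_\Gamma\nu_B(\Gamma)\Big),
$$
and the right side has mean at most $c\varepsilon k$.

Consider the vectors $\nu(R)$, $\nu(\Gamma)$ and $G^\circ/(A\gamma_n\|K\|_\infty)$. The last is viewed as a vector indexed by $B$, for each fixed value of $\mathbf n^\circ$, of $h^\circ$ and of the position of $x^\circ$ relative to its cell. Split each of these sums according to the residue classes of the sites modulo $\lfloor D\rfloor+1$. This produces at most $cJ^{N+d+1}$ arrays, and
$$
|G-\mathbf EG|\le c\varepsilon k+c\gamma_nM .
$$
Add the arrays obtained with $1$ in place of $Y^*_{\mathbf i}$.

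Now $\hat{\mathbf n}h'^d\ge2^{-N-d}k$. By (4.2) and the Borel–Cantelli lemma, applied along a sequence $\varepsilon\to0$, the centered and normalized numerator and denominator tend to zero uniformly. Their expectations tend uniformly to $rf$ and $f$ by (A1). ∎

### 4.3 Proof of Theorem 2.1

Fix $\varepsilon\in(0,1)$ and an active pair with large sides. Put $q=q(n,h)$, $s=\varepsilon k/\gamma_n=\varepsilon q^N$ and $\lambda=2(\log n)/s$. By (2.2), $\lambda k\le s$, and so $\lambda\le1$. We apply Proposition 4.2 with two choices of $m$.

*Large bandwidths.* Suppose that $\chi(t)\le ct^{-\theta}$ and $0<\kappa\le\min(1/4,\theta/(4N))$. We claim that every array satisfies
$$
\mathbf P(\|S\|_\infty>cs)\le n^{-\kappa/2}\qquad\text{if }h^d>n^{-\kappa}. \tag{4.3}
$$
Take $m=\lceil n^{1/(2N)}\rceil$. Since $k\ge n^{3/4}$, we have $\omega\le n^{-1/5}$, and hence $\omega k\le s$. Also, $n\chi(m)/s\le c\varepsilon^{-1}\gamma_nn^{\kappa-\theta/(2N)}\le c\varepsilon^{-1}\gamma_nn^{-\kappa}$. This proves (4.3).

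We may assume $\eta\le1$. Along $\mathbf n=(t,\dots,t)$ we have $q_{\mathbf n}\le t$ for large $t$, so (2.3) implies $\chi(t)\le ct^{-N\eta}$. Thus (4.3) holds with $\kappa=\eta/4$.

*Small bandwidths.* Let $h^d\le n^{-\kappa}$. Take $m=\lceil\varepsilon'q\rceil$, where $(2\varepsilon')^N=\kappa\varepsilon/4$. As $q$ is large, $\lambda m^N\le(\kappa/2)\log n$. Hence $\omega\le n^{\kappa/2}\log n$ and $\omega kh^d\le s$.

The pair is active, so for some $\mathbf n$ we have $h\ge h(\mathbf n)$, $q\ge q_{\mathbf n}$ and $n\le2^N\hat{\mathbf n}$. Condition (2.3) then gives $h^{-d}\chi(m)\le n^{-4\kappa}$. Consequently $(1+\omega)n\chi(m)/s\le n^{-\kappa}$, and the bound in (4.3) holds again.

The series $\sum_R(\log n)^Cn^{-\kappa/2}$ converges for every $C$. Hence (4.2) holds, and Proposition 4.3 applies. ∎

### 4.4 Proof of Theorem 2.2

#### 4.4.1 Main arguments

Write $q_n=q(n,h_n)$, and let $h_{(j)},q_{(j)},\gamma_{(j)}$ be the values of $h_n,q_n,\gamma_n$ at $n=2^j$. If $n\le n'\le2^Nn$, then $q_{n'}\le2q_n$, so that
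$$
q_n^{-N}\chi(2\varepsilon q_n)\le2^Nq_{n'}^{-N}\chi(\varepsilon q_{n'}).
$$
The number of dyadic rectangles with $2^j$ sites is of order $j^{N-1}$. By condensation, (2.5) is therefore equivalent to
$$
\sum_{j\ge1}a_j(\varepsilon)<\infty\ \text{ for every }\varepsilon>0,\qquad a_j(\varepsilon)=j^{N-1}2^jq_{(j)}^{-N}\chi(\varepsilon q_{(j)}). \tag{4.4}
$$
Likewise, $[n,2^Nn]$ contains an $N$-th power. So (2.2) holds if and only if it holds along cubes, and if and only if $nh_n^d/(\log n)^{1+2/b}\to\infty$.

The theorem rests on three propositions, proved in the following paragraphs. We call a field *regular* if it satisfies (A1), (A3) and (2.1), and if its one-site and two-site laws have uniformly bounded densities.

**Proposition 4.4** *Assume* (A1)–(A4), *with $\chi$ of polynomial type, and let $\kappa\in(0,1)$. There is $\delta>0$ such that the following holds for large $n$. If*
$$
h^d\le n^{-\kappa},\qquad\max(n^\kappa,kn^{-\delta})\le s\le k,\qquad\pi:=n\chi(s^{1/N})/s\le1,
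$$
*then any family of $F\ge1$ arrays satisfies $\mathbf P(\max\|S\|_\infty>cs)\le c\pi+cFn^{-\delta}$.*

**Proposition 4.5** *If* (2.2) *fails, the convergence in (i) fails for a regular field of independent observations.*

**Proposition 4.6** *If* (2.2) *holds and* (2.5) *fails, the convergence in (i) fails for a regular field.*

The last two propositions give (i)⇒(iii), and (ii)⇒(i) is immediate. It remains to prove (iii)⇒(ii).

For the exponential type, (4.4) is equivalent to $q_n^\rho/\log n\to\infty$. Indeed, if $q_{(j)}^\rho=O(j)$ along a subsequence, then $a_j(\varepsilon)\to\infty$ along it for small $\varepsilon$. Conversely, if $q_n^\rho/\log n\to\infty$, then $\chi(\varepsilon q_n)$ decreases faster than any power of $n$. This also gives (2.3), so Theorem 2.1 yields (ii).

For the polynomial type, put $\kappa=\min\{1/4,\ \theta/(4N),\ N/(2N+2\theta')\}$ and $s=\varepsilon k/\gamma_n$. By (4.3), the active pairs with $h^d>n^{-\kappa}$ make a finite contribution to (4.2).

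Every active pair has $h\ge h_n$, and $\pi=\pi(n,h)$ satisfies $\pi(n,h)\le(h_n/h)^d\pi(n,h_n)$. The sum of $\pi$ over the active pairs is thus at most $c\varepsilon^{-1}\sum_ja_j(\varepsilon^{1/N})<\infty$. In particular, $\pi\le1$ for large $n$. The lower bound in (2.4) then gives $n\le cs^{1+\theta'/N}$, so $s\ge n^\kappa$. Proposition 4.4 therefore applies to the pairs with $h^d\le n^{-\kappa}$, with $F$ bounded by a power of $\log n$. This proves (4.2), and hence (ii). ∎

Corollary 2.1 follows from the above form of (4.4) for the exponential type. The series of Corollary 2.2 is equivalent to (4.4) by condensation, and its convergence forces $q_n\ge n^{1/(N+\theta)}$ for large $n$, which implies (2.2).

#### 4.4.2 Proof of Proposition 4.4

Put $\tau=\min(1,\theta/N)$ and $\delta=\kappa\tau^2/(64N)$. Let $H$ be the power of $2$ in $[n^{2\delta},2n^{2\delta})$. Cut $R$ along its longest side into $H$ equal slabs $\Lambda_1,\dots,\Lambda_H$, of thickness $L$. Since $s\le n^{1-\kappa}$, we have
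$$
L^N\ge n/H^N\ge2^{-N}sn^{\kappa/2},\qquad\mathbf E\nu_B(\Lambda_u)\le csn^{-\delta}. \tag{4.5}
$$
Write $S_u=W(\Lambda_u)-\mathbf EW(\Lambda_u)$. Fix integers $p_0>\max(1,2\theta'/N)$ and $p\ge\max(p_0+3/\kappa,3/\delta)$. We use two lemmas, whose proofs follow the main argument.

**Lemma 4.1** *With probability at least $1-c\pi-c/n$, we have $\nu_B(\Lambda_u)\le2^Ns$ for all $u$ and all cells $B$ of all grids.*

**Lemma 4.2** *For each array, with probability at least $1-cn^{-\delta}$, every cell $B$ has fewer than $2p$ indices $u$ with $|S_{u,B}|>s/H$.*

On these events, $|S_{u,B}|\le\nu_B(\Lambda_u)+\mathbf E\nu_B(\Lambda_u)\le cs$, and so $|S_B|\le s+2p\,cs$. The event of Lemma 4.1 does not depend on the array, which proves the proposition. ∎

**Proof of Lemma 4.1** Fix a grid and put $m=\lceil s^{1/N}\rceil$. We first show that every $m$-block $Q$ satisfies
$$
U_p:=\sum_B\mathbf E\nu_B(Q)^p\le c|Q|s^{p-1}(\chi(m)+n^{-3}). \tag{4.6}
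$$
We classify tuples of sites by their gaps, as in Doukhan and Louhichi [10]. Let $p_0<\ell\le p$. For $(\mathbf i_1,\dots,\mathbf i_\ell)\in Q^\ell$, put $g=\max_v\min_{v'\ne v}\|\mathbf i_v-\mathbf i_{v'}\|$, and let $v$ attain the maximum. The vector with coordinates $\mathbf 1(X_{\mathbf i_{v'}}\in B\text{ for all }v'\ne v)$ has Euclidean norm at most $1$. Proposition 4.1, applied to the single site $\mathbf i_v$, gives
$$
\sum_B\mathbf P(X_{\mathbf i_1},\dots,X_{\mathbf i_\ell}\in B)\le ch^d\sum_B\mathbf P(X_{\mathbf i_{v'}}\in B\text{ for all }v'\ne v)+c\chi(g).
$$
Let $1\le t\le2\sqrt Nm$. If $g\le t$, the graph joining indices whose sites are within distance $t$ has no isolated vertex, so it has at most $\ell/2$ components. The number of such tuples is therefore at most
$$
c\max_{1\le u\le\ell/2}|Q|^ut^{N(\ell-u)}\le c|Q|m^{N(\ell-1)}(t/m)^{N\ell/2}.
$$
If $t$ is the least element of $\{1,2,4,\dots\}$ with $g\le t$, then (2.4) gives $\chi(g)\le c(m/t)^{\theta'}\chi(m)$. Since $N\ell/2>\theta'$, summation over $t$ yields
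$$
U_\ell\le c|Q|h^dU_{\ell-1}+c|Q|m^{N(\ell-1)}\chi(m).
$$
Start from $U_{p_0}\le|Q|^{p_0}$ and iterate. As $h^{d(p-p_0)}\le n^{-3}$, we obtain (4.6).

We next use an inequality of Burkholder–Rosenthal type [4]. For a finite sequence of bounded nonnegative adapted variables $\zeta_l$,
$$
\mathbf E\Big(\sum_l\zeta_l\Big)^p\le c\,\mathbf E\Big(\sum_l\mathbf E[\zeta_l|\mathcal F_{l-1}]\Big)^p+c\sum_l\mathbf E\zeta_l^p. \tag{4.7}
$$
To check it, note that the partial sums satisfy $\Sigma_l^p-\Sigma_{l-1}^p\le c(\zeta_l\Sigma_{l-1}^{p-1}+\zeta_l^p)$. Then condition on $\mathcal F_{l-1}$, sum, and apply Young's inequality.

Let $Q_1,Q_2,\dots$ be the $m$-blocks of one color of one slab, with their natural filtration $(\mathcal F_l)$. The variable $\Delta_l=\Delta(\nu(Q_l),\mathcal F_{l-1})$ is $\mathcal F_{l-1}$-measurable, and Proposition 4.1 gives $\mathbf E\sum_l\Delta_l\le cs\pi/H$. Put
$$
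\zeta_{l,B}=\nu_B(Q_l)\,\mathbf 1(\Delta_1+\dots+\Delta_l\le s).
$$
Outside an event of probability $c\pi/H$, all these indicators equal $1$. By (4.5), $\sum_l\mathbf E[\zeta_{l,B}|\mathcal F_{l-1}]\le csn^{-\delta}+y_B$, for a nonnegative random vector $y$ with $\|y\|_2\le\min(s,\sum_l\Delta_l)$. In particular, $\sum_By_B^p\le s^{p-1}\sum_l\Delta_l$. Markov's inequality, (4.6) and (4.7) now give
$$
\sum_B\mathbf P\Big(\sum_l\zeta_{l,B}>s\Big)\le c\big(n^{1-p\delta}+\pi/H+n^{-2}\big).
$$
Sum over the colors, the grids and the $H\le n$ slabs. ∎

**Proof of Lemma 4.2** By (2.4) and the assumption $\pi\le1$,
$$
n\chi(t)\le cs\,(s/t^N)^\tau\qquad\text{whenever }t^N\ge s. \tag{4.8}
$$
Put $\sigma=\kappa\tau/4$ and $w=\lceil(sn^\sigma)^{1/N}\rceil$. By (4.5), $w\le L$ for large $n$. Let $\mathcal G_u=\mathcal B(\Lambda_1\cup\dots\cup\Lambda_{u-2})$.

Take the $w$-blocks $Q_l$ of $I\cap\Lambda_u$ of one color, and put $\mathcal F_l=\mathcal G_u\vee\mathcal B(Q_1\cup\dots\cup Q_l)$. Their contribution to $S_{u,B}$ is a martingale, plus a remainder bounded by $\sum_l\Delta(W(Q_l),\mathcal F_{l-1})$. Given $\mathcal G_u$, the martingale has second moment at most $\sum_l\mathbf E[\nu_B(Q_l)+V_B(Q_l)|\mathcal G_u]$. We apply Proposition 4.1 at distance $L$ to this sum, and at distance $w$ to the remainder. Together with (4.1), this gives
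$$
\mathbf E\max_B\mathbf E\big[|S_{u,B}|\,\big|\,\mathcal G_u\big]\le c\big(k+kw^Nh^d+nw^N\chi(L)\big)^{1/2}+cn\chi(w).
$$
The first two terms under the root are at most $cs^2n^{\delta+\sigma-\kappa}\le cs^2n^{-\sigma}$. By (4.5) and (4.8), the third is at most $cs^2n^{\sigma-\kappa\tau/2}=cs^2n^{-\sigma}$. Also, $n\chi(w)\le csn^{-\sigma\tau}$. The right side is thus at most $csn^{-\sigma\tau/2}\le csn^{-8\delta}$.

Let $P_{u,B}=\mathbf P(|S_{u,B}|>s/H\,|\,\mathcal G_u)$. Two applications of Markov's inequality give
$$
\mathbf P\big(\max_{u,B}P_{u,B}>n^{-3\delta}\big)\le cH^2n^{-5\delta}\le cn^{-\delta}.
$$
The event $A_{u,B}=\{|S_{u,B}|>s/H,\ P_{u,B}\le n^{-3\delta}\}$ belongs to $\mathcal G_{u+2}$, and $\mathbf P(A_{u,B}|\mathcal G_u)\le n^{-3\delta}$. If $2p$ of these events occur for one cell, then $p$ of their indices have the same parity. By successive conditioning, this happens for some cell with probability at most $cnH^pn^{-3p\delta}\le cn^{1-p\delta}\le cn^{-2}$. ∎

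#### 4.4.3 Proof of Proposition 4.5

In both constructions we translate and rescale so that $\mathcal S\subset(0,1)^d$. Distances between covariates are measured in the maximum norm.

Since (2.2) fails, there are cubes $\mathcal I_{\mathbf n}$ of sizes $n=n_m\ge2^m$ along which $nh_n^d\le C\gamma_n^2\log n$. After thinning this sequence, choose disjoint cubes $A_m\subset\mathcal S$ of volumes $n_m^{-1/2}$. Let the $X_{\mathbf i}$ be uniform on $[0,1]^d$ and the $\zeta_{\mathbf i}$ uniform on $[-1,1]$, all independent. Put $Y_{\mathbf i}=\gamma_{n_m}\zeta_{\mathbf i}$ if $X_{\mathbf i}\in A_m$, and $Y_{\mathbf i}=\zeta_{\mathbf i}$ outside these cubes. Then $r=0$, (A3) holds with $a=1/4$, and the field is regular.

Fix a large $n=n_m$ and write $h=h_n$. Let $A'$ be the cube concentric with $A_m$ of half its volume, and put $T=\lceil8\cdot4^dC\gamma_n^2\log n\rceil$. Call a sample point *good* if it lies in $A'$ and at most $T$ sample points lie within distance $2h$ of it. By Markov's inequality, a point of $A'$ fails to be good with conditional probability at most $1/8$. The number of points in $A'$ is binomial with mean $\sqrt n/2$. Hence, with probability at least $1/2$, there are at least $\sqrt n/8$ good points.

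On this event, select greedily at least $\sqrt n/(8T)\ge n^{1/3}$ good points at mutual distances greater than $2h$. Fix $z$ with $K(z)>0$, and attach $x=X_{\mathbf i}+hz$ to each selected point $X_{\mathbf i}$. The windows of these points $x$ are disjoint and lie in $A_m$. Given the covariates, the values $r_{\mathbf n,h}(x)$ are therefore independent. Each has the form $\gamma_n\sum_{\mathbf j}w_{\mathbf j}\zeta_{\mathbf j}$, with at most $T$ positive weights of sum $1$.

Following an idea of Montgomery-Smith [17], split the weights into at most $(\log n)/12$ groups $\Gamma$, each of size at most $c\gamma_n^2$. The sum $Z_\Gamma=\sum_\Gamma w_{\mathbf j}\zeta_{\mathbf j}$ is symmetric, with $\mathbf EZ_\Gamma^2=\|w_\Gamma\|_2^2/3$ and $\mathbf EZ_\Gamma^4\le3(\mathbf EZ_\Gamma^2)^2$. The Paley–Zygmund inequality gives
$$
\mathbf P(Z_\Gamma\ge\|w_\Gamma\|_2/3)\ge2/27>e^{-3}.
$$
Moreover, $\sum_\Gamma\|w_\Gamma\|_2\ge1/(c\gamma_n)$. So, for a constant $c_2>0$, each of the $n^{1/3}$ independent values is at least $c_2$ with probability at least $n^{-1/4}$. It follows that $\mathbf P(\sup_{\mathcal S}|r_{\mathbf n,h}-r|\ge c_2)\ge1/3$ for all large $m$. ∎

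#### 4.4.4 Proof of Proposition 4.6

*Choice of scales.* We have $q_{(j)}\to\infty$, and $\sum_ja_j(2\varepsilon)=\infty$ for some $\varepsilon\le1$. Choose $\sigma>0$ with $(1-2\sigma)(1+\theta/N)>1$. Since $\chi(t)\le ct^{-\theta}$, the indices with $q_{(j)}^N>2^{(1-2\sigma)j}$ make a finite contribution to this series. Discard them.

For each $l$, among the finitely many remaining indices with $q_{(j)}\in[2^l,2^{l+1})$, keep only the largest one, $j^*$. The sum of the $a_j(2\varepsilon)$ over these indices is at most $2^{N+1}a_{j^*}(\varepsilon)$. So $\sum a_j(\varepsilon)$ diverges over the retained indices.

Put $m_j=\lfloor\varepsilon q_{(j)}/\sqrt N\rfloor$ and $M_j=m_j^N$. Choose successive finite sets $\mathcal J_1<\mathcal J_2<\cdots$ of retained indices, each with $\sum a_j(\varepsilon)\ge1$. Take them so far apart that
$$
h_{(j')}<h_{(j)}/(2M_j)\quad\text{whenever $j'$ lies in a later set than $j$}. \tag{4.9}
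$$
The first set may start as late as we wish; in particular, $M_j\ge2$. From now on $j$ ranges over the union of these sets. Choose $0\le a_j'\le a_j(\varepsilon)$ with sum $1$ over each $\mathcal J_u$. Put $p_j=a_j'/(j^{N-1}2^j)$ and $\mu_j=p_jM_j$. Then
$$
\mu_j\le\min\big(\chi(\varepsilon q_{(j)}),\ 2^{-2\sigma j},\ a_j'h_{(j)}^d\big). \tag{4.10}
$$

*The field.* Choose $z$, $\delta>0$ and $K_0>0$ such that $K\ge K_0$ on $z-[0,\delta]^d$. To each $j$ and each $\mathbf u\in\mathbb Z^N$, attach the cube $C_{j,\mathbf u}=\mathbf u+\{0,\dots,m_j-1\}^N$ and three independent objects:

- a Bernoulli variable of parameter $p_j$ (when it equals $1$, the cube is called a *cluster* of level $j$);
- a uniform point $U_{j,\mathbf u}$ of $[0,1)^d$;
- a family of points $\Theta_{\mathbf i}\in[0,1]^d$, $\mathbf i\in C_{j,\mathbf u}$.

To draw the $\Theta_{\mathbf i}$, cut $[0,1]^d$ into $2M_j$ equal parallel strips. Assign the sites to the even strips by a uniform random bijection, and draw each point uniformly in its strip. Two of these points are at distance at least $1/(2M_j)$, and their joint density is at most $8$.

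Attach also to each site a uniform $X^0_{\mathbf i}\in[0,1)^d$ and a uniform $\zeta_{\mathbf i}\in[0,1]$. These variables, and the objects attached to different cubes, are all independent. If $\mathbf i$ belongs to exactly one cluster $C_{j,\mathbf u}$, put
$$
X_{\mathbf i}=U_{j,\mathbf u}+\delta h_{(j)}\Theta_{\mathbf i}\pmod 1,\qquad Y_{\mathbf i}=\zeta_{\mathbf i}+A\gamma_{(j)},
$$
where $A=2+32\|K\|_\infty K_0^{-1}(2\sqrt N/\varepsilon)^N$. Otherwise, put $(X_{\mathbf i},Y_{\mathbf i})=(X^0_{\mathbf i},\zeta_{\mathbf i})$. This field is strictly stationary.

*Regularity.* Given the set of clusters, $X_{\mathbf i}$ is uniform and independent of $Y_{\mathbf i}$. Hence $f=1$ and $r=\mathbf EY$ on the unit cube. Since $\mu_j\le2^{-2\sigma j}$, (A3) holds for small $a$. If $\mathcal J_1$ starts late enough, we also have $\mathbf EY\le1$, $\sum_j\mu_j\le1/16$ and $\delta h_{(j)}<1/2$.

Let $\mathbf i\ne\mathbf i'$, and condition on the set of clusters. Then $(Y_{\mathbf i},Y_{\mathbf i'})$ is independent of the covariates and has density at most $1$. The two covariates are independent and uniform, unless they come from the same cluster. At level $j$, this has probability at most $\mu_j$. Their joint density is then at most $8(\delta h_{(j)})^{-d}$, and it vanishes unless their distance on the torus lies in $[\delta h_{(j)}/(2M_j),\,\delta h_{(j)}]$. By (4.9), only one set $\mathcal J_u$ contributes at a given point. By (4.10), the two-site densities are therefore at most $1+8\delta^{-d}$.

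Let $E,E'$ be at distance $t\ge1$. Recompute the field on $E$, ignoring the levels $j$ with $\varepsilon q_{(j)}\ge t$. Cubes of the other levels have diameter less than $t$, so the result is independent of the field on $E'$. It differs from the true field on $E$ with probability at most
$$
|E|\sum_{j:\ \varepsilon q_{(j)}\ge t}\chi(\varepsilon q_{(j)})\le c|E|\chi(t).
$$
Here we used (4.10), the upper bound in (2.4), and the fact that each interval $[2^l,2^{l+1})$ contains at most one $q_{(j)}$. By symmetry in $E$ and $E'$, (2.1) follows; it is trivial at distance $0$. The field is thus regular.

*Inconsistency.* Consider the $\mathbf j\in\mathbb N^N$ whose sum $j=j_1+\dots+j_N$ is one of our levels and which satisfy $\min_vj_v\ge(1-\sigma)j/N$. There are at least $j^{N-1}/c$ of them at level $j$. Put $\mathbf n=(2^{j_1},\dots,2^{j_N})$ and $k_j=2^jh_{(j)}^d$. Let $D_{\mathbf j}$ be the set of sites of $\prod_v(2^{j_v-1},3\cdot2^{j_v-2}]$. These sets are disjoint, and $|D_{\mathbf j}|=4^{-N}2^j$. Since $m_j\le2^{(1-2\sigma)j/N}$ and $j$ is large, $C_{j,\mathbf u}\subset\mathcal I_{\mathbf n}$ for every $\mathbf u\in D_{\mathbf j}$.

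Let $E_{\mathbf j}$ be the event that, for some $\mathbf u\in D_{\mathbf j}$:

1. $C_{j,\mathbf u}$ is a cluster, and $x=U_{j,\mathbf u}+h_{(j)}z$ belongs to $\mathcal S$;
2. no other $C_{j,\mathbf u'}$ with $\mathbf u'\in D_{\mathbf j}$ is a cluster;
3. at least half of the sites of $C_{j,\mathbf u}$ belong to no other cluster;
4. at most $8k_j$ of the points $X^0_{\mathbf i}$, $\mathbf i\in\mathcal I_{\mathbf n}$, lie in the window of $x$.

For fixed $\mathbf u$, property 1 has probability $p_j\operatorname{Leb}(\mathcal S)$. Given property 1, Markov's inequality shows that the other three fail with probabilities at most $1/4$, $1/8$ and $1/8$. Different $\mathbf u$ give disjoint events, by property 2. Hence
$$
\mathbf P(E_{\mathbf j})\ge\tfrac12\operatorname{Leb}(\mathcal S)\,|D_{\mathbf j}|\,p_j,\qquad\text{and}\qquad\sum_{\mathbf j}\mathbf P(E_{\mathbf j})\ge c^{-1}\sum_ja_j'=\infty .
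$$
For $\mathbf j\ne\mathbf j'$, independence of the Bernoulli variables gives
$$
\mathbf P(E_{\mathbf j}\cap E_{\mathbf j'})\le|D_{\mathbf j}|p_j\,|D_{\mathbf j'}|p_{j'}\le c\,\mathbf P(E_{\mathbf j})\mathbf P(E_{\mathbf j'}).
$$
By the Kochen–Stone lemma [15], these two facts imply that infinitely many $E_{\mathbf j}$ occur with positive probability.

On $E_{\mathbf j}$, the sites in property 3 have kernel weight $K(z-\delta\Theta_{\mathbf i})\ge K_0$ at $x$. No reduction modulo $1$ occurs for them, because $\mathcal S\subset(0,1)^d$ and $j$ is large. Every site which takes its value from a cluster has $Y_{\mathbf i}\ge2$, and all responses are nonnegative. Since $M_j\gamma_{(j)}\ge(\varepsilon/(2\sqrt N))^Nk_j$, the choice of $A$ gives
$$
\sum_{\mathbf i\in\mathcal I_{\mathbf n}}(Y_{\mathbf i}-2)K\Big(\frac{x-X_{\mathbf i}}{h_{(j)}}\Big)\ge\tfrac12K_0(A-2)M_j\gamma_{(j)}-16\|K\|_\infty k_j\ge0 .
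$$
Thus $r_{\mathbf n,h(\mathbf n)}(x)\ge2$, while $r(x)\le1$. These indices $\mathbf n$ tend to infinity, so the convergence in (i) fails. ∎
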